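\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{The non-linear multiple stopping problem with many claims: reduction to a sample of fixed size}
\author{Claude}
\date{Autonomous unpublished manuscript}

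\begin{document}
\maketitle

\textit{Abstract:}
We consider an agent who holds $d$ different American claims with values in $[0,1]$, and who assesses their weighted average pay-off by a non-linear operator. The known reduction of this problem leads to a single stopping problem for every subset of the claims. We show that, if no weight exceeds $1/k$, then with high probability a random sample of $k$ claims attains the same pay-offs as the whole portfolio, up to a shortfall of order $k^{-1/2}$ in $L^q$. The bound does not depend on $d$, on the filtration or on the number of dates, and it holds in Bermudan and in continuous time. The two values are therefore close for every operator which is monotone, is uniformly continuous in $L^q$, and does not penalise a late horizon. Neither convexity nor cash-invariance is needed. For $g$-evaluations with a Lipschitz driver, bounded at the origin, horizon risk costs at most a logarithmic factor. A nearly optimal strategy for the portfolio is obtained from one for the sample by solving $k+d$ linear stopping problems. For equal weights and time-consistent, cash-invariant, Lipschitz operators without horizon risk, the worst-case number of single stopping problems needed to find the value within $\eps$ is exponential in $\min(d,\eps^{-2})$; we prove the upper and the lower bound. The main tool is an entropy inequality for optimal stopping values which holds uniformly over changes of probability.

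\section{Introduction}

In the \textbf{linear} case, Kobylanski, Quenez and Rouy-Mironescu \cite{KQR} solve the optimal $d$-stopping problem by reducing it to nested single stopping problems. This approach was carried over to certain \textbf{non-linear} expectations in \cite{Li1,Li2}, and dual methods for robust multiple stopping are developed in \cite{LSSS}. Grigorova, Quenez and Yuan \cite{GQY} establish the reduction, over Bermudan strategies, for operators $\rho_{S,\tau}$ which need not be convex or cash-invariant and which may depend on the horizon $\tau$.

The basic example is the additive reward $\sum_i\mu_i\eta_i(\tau_i)$, which describes a portfolio of American claims. Under a linear expectation, each claim is stopped without regard to the others. It is pointed out in \cite[Subsection 4.1.1]{GQY} that this simplification is lost under a non-linear operator, and that $d$ \emph{identical} claims lead to $d$ nested problems if the operator is translation invariant. When the claims are \emph{different}, the reduction must record which of them are still alive, and it produces $2^d-1$ problems. The interaction between the claims is studied for risk-averse holders in \cite{HSW}. Green and Kenyon \cite[Section 2.3]{GK} meet the exponential growth when valuation adjustments are computed for a whole portfolio, and leave its treatment open.

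We show that the number of claims which must be considered jointly depends only on the required accuracy. Suppose that the claims take values in $[0,1]$, that $\sum_i\mu_i=1$ and that $\mu_i\le 1/k$. Draw $k$ claims at random. With probability at least $1-\alpha$, every pay-off attainable with the sample is matched by one attainable with the portfolio, and conversely, up to a shortfall whose $L^q$-norm is at most
\[
6\sqrt{\frac{2q+\log(2/\alpha)}{k}}
\]
(Theorem \ref{thm:sample}). This statement involves no operator. One sample thus gives the value for all monotone operators which are uniformly continuous in $L^q$ and do not penalise a late horizon. If the operator distinguishes $m$ possible horizons, then $\log(2/\alpha)$ becomes $\log(2m/\alpha)$. The proof also turns a strategy for the sample into a strategy for the portfolio, by means of $k+d$ linear stopping problems. For equal weights and time-consistent, translation invariant, Lipschitz operators without horizon risk, the $2^d-1$ problems are replaced by $2^{O(\eps^{-2})}$ problems, where $\eps$ is the accuracy. No method which accesses the operator through single stopping problems can improve the order of the exponent (Theorem \ref{thm:count}).

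The difficulty is that a strategy for the sample is chosen after the sample is known. It can exploit the peculiarities of the sampled claims at every date and in every scenario, so one expects the error to grow with the number of dates. Theorem \ref{thm:entropy} shows that it does not. The optimal stopping value of a claim is a non-linear function of the underlying probability, yet it satisfies the same exponential inequality as an expectation does. The analogous statement for claims with two rights and a general reward is false (Remark \ref{rem:two}).

Several ideas come from other subjects. For linear functionals, Theorem \ref{thm:entropy} is the basic PAC-Bayesian inequality \cite{McA,Cat}. Lemma \ref{lem:one} is a variant of the contraction principle \cite[Theorem 4.12]{LT} in which the weights have a small negative drift (cf.\ the offset processes of \cite{LRS}). The idea of removing the layers of a recursion inside an exponential moment is due to Golowich, Rakhlin and Shamir \cite{GRS}, for neural networks; they lose a factor at each layer, whereas we lose nothing at an exercise date. With only two dates, Theorem \ref{thm:sample} is close to the sampling theorems for dense optimisation problems \cite{AFKK,RV}. The construction in Subsection \ref{sub:transfer} combines the Frank--Wolfe method with random selection, as Bonnans, Liu, Oudjane, Pfeiffer and Wan \cite{BLOPW} do for a smooth convex cost of an aggregate. Empirical processes have been used in optimal stopping to sample \emph{scenarios} \cite{Egl,Bel}, and mean-field limits concern particles driven by their own noises \cite{TTZ}. Here we sample \emph{claims}, and assume nothing about their joint law. We know of no earlier bound of this kind for the non-linear problem.

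Section \ref{sec:frame} describes the strategies, the portfolios and the operators. Section \ref{sec:entropy} proves the entropy inequality. Section \ref{sec:main} treats the non-linear problem: the construction of stopping times is in Subsection \ref{sub:transfer}, the reduction to a sample in Subsection \ref{sub:sample}, and the number of single stopping problems in Subsection \ref{sub:count}. Section \ref{sec:ex} gives examples of operators. Two auxiliary results are proved in the Appendix.

\section{The framework}\label{sec:frame}

Fix $T>0$ and a probability space $(\Omega,\cf,P)$ with a filtration $(\cf_t)_{t\in[0,T]}$ satisfying the usual conditions. We take $\cf_0$ trivial. Relations between random variables hold $P$-a.s., and $\|\cdot\|_q$ is the norm of $L^q(P)$.

Let $\Theta$ be a set of stopping times with values in $[0,T]$ which contains $0$ and $T$ and is stable by concatenation:
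\[
\tau\one_B+\tau'\one_{B^c}\in\Theta\qquad\text{for all }\tau,\tau'\in\Theta\text{ and }B\in\cf_{\tau\wedge\tau'}.
\]
Then $\Theta$ is stable under $\wedge$ and $\vee$. We write $\Theta_S=\{\tau\in\Theta:\tau\ge S\}$. There are two main examples.
\begin{itemize}
\item The \textbf{Bermudan strategies} of \cite{GQY}. Stopping times $0=\theta_0\le\theta_1\le\dots$ with limit $\theta_\infty=T$ are given, and $\Theta$ consists of the stopping times which a.s.\ coincide with one of the $\theta_l$, $l\le\infty$.
\item \textbf{Continuous time}, where $\Theta$ consists of all stopping times with values in $[0,T]$.
\end{itemize}

\begin{definition}
A family $\eta=(\eta(\tau))_{\tau\in\Theta}$ is \emph{admissible} if each $\eta(\tau)$ is $\cf_\tau$-measurable and $\eta(\tau)=\eta(\tau')$ on $\{\tau=\tau'\}$. A \emph{claim} is an admissible family with values in $[0,1]$. A \emph{portfolio} $\cA=(\mu_i,\eta_i)_{i\le d}$ consists of claims $\eta_i$ and weights $\mu_i>0$ with sum $1$. A \emph{strategy} for $\cA$ is a vector $\bt\in\Theta^d$. Its \emph{horizon} and its \emph{pay-off} are
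\[
\vee\bt=\tau_1\vee\dots\vee\tau_d,\qquad \psi_\cA(\bt)=\sum_{i=1}^d\mu_i\eta_i(\tau_i).
\]
\end{definition}

No regularity in time is required of a claim.

\begin{definition}
Let $I_1,\dots,I_k$ be independent indices with law $(\mu_i)$. The \emph{sample} of size $k$ is the portfolio $\cA_I=(1/k,\eta_{I_j})_{j\le k}$. A claim which is drawn twice counts as two claims.
\end{definition}

The sample, and all other auxiliary random choices, are defined on a separate probability space, with probability $\PP$ and expectation $\EE$. They take finitely many values. For each of their outcomes, the strategies which we construct consist of ordinary, non-randomised elements of $\Theta$.

Pay-offs are assessed by operators $\rho_{S,\tau}:L^\infty(\cf_\tau)\to L^\infty(\cf_S)$, for $S\le\tau$ in $\Theta$. We shall refer to the following properties.
\begin{itemize}
\item[(i)] \emph{(boundedness)} One constant bounds $|\rho_{S,\tau}[\xi]|$ for all $S\le\tau$ and $0\le\xi\le1$.
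\item[(ii)] \emph{(locality)} If $B\in\cf_S\cap\cf_{S'}$, and if $S=S'$, $\tau=\tau'$ and $\xi=\xi'$ on $B$, then $\rho_{S,\tau}[\xi]=\rho_{S',\tau'}[\xi']$ on $B$.
\item[(iii)] \emph{(monotonicity)} $\rho_{S,\tau}[\xi]\le\rho_{S,\tau}[\xi']$ if $\xi\le\xi'$.
\item[(iv)] \emph{(consistency)} $\rho_{\tau,\tau}[\xi]=\xi$, and $\rho_{S,\theta}[\rho_{\theta,\tau}[\xi]]=\rho_{S,\tau}[\xi]$ for $S\le\theta\le\tau$.
\item[(v)] \emph{(continuity from below)} $\rho_{S,\tau}[\xi_n]\to\rho_{S,\tau}[\xi]$ if $\xi_n\uparrow\xi\in L^\infty$.
\end{itemize}
We call $\rho$ \emph{translation invariant}, or cash-invariant, if $\rho_{S,\tau}[\xi+\zeta]=\rho_{S,\tau}[\xi]+\zeta$ for $\zeta\in L^\infty(\cf_S)$. As in \cite{GQY}, the value of the multiple stopping problem is
\begin{equation}\label{eq:V}
V(\cA)=\sup_{\bt\in\Theta^d}\rho_{0,\vee\bt}[\psi_\cA(\bt)].
\end{equation}
Properties (ii)--(v) are not needed before Subsection \ref{sub:count}. Until then only the real-valued maps $\rho_{0,\sigma}$ enter. We assume throughout that they satisfy the bound in (i).

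To describe the dependence on the horizon, we fix a chain $h_1\le\dots\le h_m=T$ in $\Theta$. Let $\cH$ be the set of $\sigma\in\Theta$ such that $\sigma\in\{h_1,\dots,h_m\}$ a.s. For $\sigma\in\Theta$, set
\[
\lceil\sigma\rceil=\min\{h_l:h_l\ge\sigma\}=\bigwedge_{l}\big(h_l\one_{\{h_l\ge\sigma\}}+T\one_{\{h_l<\sigma\}}\big)\in\cH .
\]
In the next two assumptions, $\sigma$ ranges over $\Theta$, and $\xi,\xi'$ range over the $\cf_\sigma$-measurable variables with values in $[0,1]$.

\begin{assumption}\label{as:hor}
For some $\delta\ge0$, we have $\rho_{0,\sigma}[\xi]\le\rho_{0,\lceil\sigma\rceil}[\xi]+\delta$.
\end{assumption}

\begin{assumption}\label{as:cont}
For some $q\in[1,\infty)$ and some non-decreasing function $\varpi\ge0$ with $\varpi(0+)=0$, we have $\rho_{0,\sigma}[\xi]-\rho_{0,\sigma}[\xi']\le\varpi\big(\|(\xi-\xi')^+\|_q\big)$.
\end{assumption}

Assumption \ref{as:cont} says that the maps $\rho_{0,\sigma}$ are monotone and uniformly continuous in $L^q$, with a common modulus. Assumption \ref{as:hor} holds with $m=1$ and $\delta=0$ when a late horizon is never penalised, that is, when $\rho_{0,\sigma}[\xi]\le\rho_{0,T}[\xi]$. This includes all operators without horizon risk, for which equality holds. On a finite Bermudan grid, the assumption holds for \emph{every} operator, with $\delta=0$ and with $m$ equal to the number of dates.

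\section{Linear stopping values under changes of probability}\label{sec:entropy}

Let $\cQ$ be the set of probabilities $Q\ll P$ whose relative entropy $H(Q)=E_Q[\log\frac{dQ}{dP}]$ is finite. For a claim $\eta$, a portfolio $\cA$, $Q\in\cQ$ and $\sigma\in\Theta$, we set
\[
U(\eta;Q,\sigma)=\sup_{\tau\in\Theta,\ \tau\le\sigma}E_Q[\eta(\tau)],\qquad
U(\cA;Q,\sigma)=\sum_i\mu_iU(\eta_i;Q,\sigma).
\]

\begin{theorem}[Entropy inequality]\label{thm:entropy}
Let $\eta_1,\dots,\eta_n$ be claims. Let $w_1,\dots,w_n$ be independent real auxiliary variables, each taking finitely many values, such that $\EE[w_je^{w_j}]\le0$. Then
\[
\EE\exp\sup_{Q\in\cQ,\ \sigma\in\cH}\Big\{\sum_{j=1}^nw_jU(\eta_j;Q,\sigma)-H(Q)\Big\}\le m .
\]
\end{theorem}

The function $u\mapsto\EE e^{uw_j}$ is convex, and its derivative at $u=1$ is non-positive. Hence
\begin{equation}\label{eq:mgf}
\EE e^{bw_j}\le\EE e^{sw_j}\le1\qquad\text{for }0\le s\le b\le1 .
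\end{equation}
This is the only property of the weights which we use, besides independence.

\subsection{The case of a finite tree}

The first lemma says that an opportunity to stop does not increase the exponential moment.

\begin{lemma}\label{lem:one}
Let $w$ be one of the variables $w_j$. Let $G$ be a non-empty set, let $c:G\to\mathbb R$ be bounded above, let $u:G\to[0,1]$, and let $a\in[0,1]$. Then
\[
\EE\sup_{\gamma\in G}e^{c(\gamma)+w\,(u(\gamma)\vee a)}\le\EE\sup_{\gamma\in G}e^{c(\gamma)+w\,u(\gamma)} .
\]
\end{lemma}

\begin{proof}
For each of the finitely many values of $w$, choose a near-maximiser on the left-hand side. This shows that we may take $G$ finite. Denote by $\tilde\Phi(x)$ and $\Phi(x)$ the maxima on the left and on the right when $w=x$. Let $\gamma_0$ maximise $c$, and put $c_0=c(\gamma_0)$, $s=u(\gamma_0)$ and $b=s\vee a$. Then $\Phi(x)\ge e^{c_0+xs}$. We claim that, for all real $x$,
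\begin{equation}\label{eq:point}
\tilde\Phi(x)-\Phi(x)\le e^{c_0}\big(e^{xb}-e^{xs}\big).
\end{equation}
If $x\ge0$, then $\tilde\Phi(x)=\Phi(x)\vee e^{c_0+xa}$. The left-hand side of \eqref{eq:point} is thus at most $(e^{c_0+xb}-\Phi(x))^+$, and \eqref{eq:point} follows. If $x<0$, then $\tilde\Phi(x)\le\Phi(x)\wedge e^{c_0+xa}$. The first of these two bounds gives \eqref{eq:point} when $b=s$, and the second gives it when $b=a$.

By \eqref{eq:mgf}, the right-hand side of \eqref{eq:point} has non-positive expectation at $x=w$.
\end{proof}

Consider now a finite rooted tree. Each node $v$ carries a vector $a(v)\in[0,1]^n$. Each node which is not a leaf carries a probability $p_v$ on its children, with $p_v(c)>0$ for every child $c$. Some nodes are \emph{marked}, among them all the leaves. Starting from the leaves, we define the \emph{controls} $\gamma$ at $v$, with their values $u(\gamma)\in[0,1]^n$ and their costs $K(\gamma)\ge0$.
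\begin{itemize}
\item[(a)] If $v$ is marked, then ``end at $v$'' is a control, with $u(\gamma)=a(v)$ and $K(\gamma)=0$.
\item[(b)] If $v$ is not a leaf, then a probability $p'$ on its children, together with a control $\gamma_c$ at each child $c$, is a control. We set
\begin{gather*}
\bar u(\gamma)=\sum_cp'(c)u(\gamma_c),\qquad u_j(\gamma)=\bar u_j(\gamma)\vee a_j(v),\\
K(\gamma)=\sum_cp'(c)\Big(\log\frac{p'(c)}{p_v(c)}+K(\gamma_c)\Big).
\end{gather*}
\end{itemize}
For $x\in\mathbb R^n$, let $\Phi_v(x)=\sup_\gamma\exp(x\cdot u(\gamma)-K(\gamma))$, where $\gamma$ ranges over the controls at $v$. Let $m_v$ be the largest number of marked nodes on a path from $v$ to a leaf.

\begin{lemma}\label{lem:tree}
With $w=(w_1,\dots,w_n)$, we have $\EE\Phi_v(w)\le m_v$ for every node $v$.
\end{lemma}

\begin{proof}
By independence and \eqref{eq:mgf}, $\EE e^{w\cdot a(v)}\le1$. This proves the lemma for leaves. Let $v$ be another node, and suppose that the lemma holds for its children. Let $G$ be the set of controls of type (b) at $v$.

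We apply Lemma \ref{lem:one} to the coordinates $j=1,\dots,n$ in turn. At the $j$-th step we condition on the other weights, and include their contribution and the cost in the function $c$. This gives
\[
\EE\sup_{\gamma\in G}e^{w\cdot u(\gamma)-K(\gamma)}\le\EE\sup_{\gamma\in G}e^{w\cdot\bar u(\gamma)-K(\gamma)} .
\]
For $\gamma\in G$, the concavity of the logarithm yields
\[
w\cdot\bar u(\gamma)-K(\gamma)\le\sum_cp'(c)\log\frac{p_v(c)\Phi_c(w)}{p'(c)}\le\log\sum_cp_v(c)\Phi_c(w).
\]
The supremum over $G$ therefore has expectation at most $\max_cm_c$. If $v$ is marked, the control of type (a) adds at most $\EE e^{w\cdot a(v)}\le1$.
\end{proof}

\subsection{The general case}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
For each of the finitely many values $x$ of $w$, choose any $Q_x\in\cQ$ and $\sigma_x\in\cH$. It is enough to bound by $m$ the expectation obtained with these choices in place of the supremum. Write $U_{x,j}=U(\eta_j;Q_x,\sigma_x)$. Fix $\kappa>0$, and choose $\tau_{x,j}\le\sigma_x$ in $\Theta$ with $E_{Q_x}[\eta_j(\tau_{x,j})]\ge U_{x,j}-\kappa$.

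\textbf{Step 1: Finitely many dates.} Consider the finite list formed by $0$, the $h_l$, the $\sigma_x$ and the $\tau_{x,j}$. Let $0=s_0\le\dots\le s_N=T$ be its pointwise increasing rearrangement. Each $s_r$ is a minimum of maxima of members of the list, so $s_r\in\Theta$.

For $\tau$ in the list, let $\nu(\tau)=\min\{r:s_r\ge\tau\}$. Then $s_{\nu(\tau)}=\tau$ and $\{\nu(\tau)\le r\}=\{\tau\le s_r\}\in\cf_{s_r}$. Conversely, if $\nu$ is any stopping time of $(\cf_{s_r})_{r\le N}$, then $s_\nu\in\Theta$ by repeated concatenation. By admissibility, $\eta_j(s_\nu)=\eta_j(s_r)$ on $\{\nu=r\}$.

\textbf{Step 2: Finitely many scenarios.} Put $a_j(r)=\kappa\lfloor\eta_j(s_r)/\kappa\rfloor$. Let $\cg_r\subset\cf_{s_r}$ be the finite $\sigma$-algebra generated by the variables $a_j(r')$ and the events $\{\tau\le s_{r'}\}$, for $r'\le r$, $j\le n$ and $\tau$ in the list.

The nodes of our tree are the pairs $(r,B)$, where $B$ is an atom of $\cg_r$ with $P(B)>0$ and $\nu(T)\ge r$ on $B$. There is one node with $r=0$, since $\cf_0$ is trivial. A node is a leaf if $\nu(T)=r$ on $B$. Otherwise its children are given by the non-null atoms of $\cg_{r+1}$ contained in $B$, with their conditional probabilities under $P$. The node $(r,B)$ carries the value of $(a_j(r))_j$ on $B$. It is marked if $\nu(h_l)=r$ on $B$ for some $l$. Every leaf is marked, and every path contains at most $m$ marked nodes.

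\textbf{Step 3: Comparison.} The pair $(Q_x,\sigma_x)$ defines a control $\gamma_x$ at the root. This control ends at the nodes $(r,B)$ with $\nu(\sigma_x)=r$ on $B$, which are marked because $\sigma_x\in\cH$. Before that, it uses the conditional probabilities of $Q_x$, or those of $P$ at a $Q_x$-null node.

By the chain rule, $K(\gamma_x)$ is the relative entropy of $Q_x$ with respect to $P$ on the finite partition formed by the nodes where $\gamma_x$ ends. Hence $K(\gamma_x)\le H(Q_x)$, by Jensen's inequality. By backward induction, $u_j(\gamma_x)$ is the maximum of $E_{Q_x}[a_j(\nu)]$ over the $(\cg_r)$-stopping times $\nu\le\nu(\sigma_x)$. For each such $\nu$ we have $s_\nu\le\sigma_x$, and $\nu(\tau_{x,j})$ is one of them. Therefore
\[
U_{x,j}-2\kappa\le u_j(\gamma_x)\le U_{x,j}.
\]
It follows that
\[
\sum_jx_jU_{x,j}-H(Q_x)\le\log\Phi_{\rm root}(x)+2\kappa\sum_j|x_j| .
\]
By Lemma \ref{lem:tree}, $\EE\Phi_{\rm root}(w)\le m$, whatever the value of $\kappa$. We conclude by letting $\kappa\downarrow0$.
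\end{proof}

We apply the theorem to random signs. Let $\epsilon_1,\dots,\epsilon_n$ be independent and uniform on $\{-1,1\}$, and let $\beta>0$. The weights $w_j=\beta\epsilon_j-\beta^2$ satisfy
\[
\EE[w_je^{w_j}]=\beta e^{-\beta^2}(\sinh\beta-\beta\cosh\beta)\le0 .
\]
Since $U\le1$, we obtain
\begin{equation}\label{eq:rad}
\EE\exp\sup_{Q\in\cQ,\ \sigma\in\cH}\Big\{\beta\sum_{j=1}^n\epsilon_jU(\eta_j;Q,\sigma)-H(Q)\Big\}\le m\,e^{n\beta^2}.
\end{equation}

\begin{corollary}[Uniform law of large numbers]\label{cor:lln}
Let $\cA_I$ be a sample of size $k$ from a portfolio $\cA$. For $\lambda>0$, set
\[
D^\pm=\sup_{Q\in\cQ,\ \sigma\in\cH}\Big\{\pm\lambda\big(U(\cA_I;Q,\sigma)-U(\cA;Q,\sigma)\big)-H(Q)\Big\}.
\]
Then $\EE e^{D^\pm}\le m\,e^{4\lambda^2/k}$.
\end{corollary}

\begin{proof}
We use the standard symmetrisation. Let $I'$ be an independent copy of $I$, and write $U_i=U(\eta_i;Q,\sigma)$. The number $U(\cA;Q,\sigma)$ is the mean of $U(\cA_{I'};Q,\sigma)$. By Jensen's inequality, and because $I_j$ and $I'_j$ may be exchanged,
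\[
\EE e^{D^\pm}\le\EE\exp\sup_{Q,\sigma}\Big\{\frac\lambda k\sum_{j=1}^k\epsilon_j\big(U_{I_j}-U_{I'_j}\big)-H(Q)\Big\}.
\]
Split $H(Q)$ into two halves and use the Cauchy--Schwarz inequality. The right-hand side is then at most
\[
\EE\exp\sup_{Q,\sigma}\Big\{\frac{2\lambda}k\sum_{j=1}^k\epsilon_jU_{I_j}-H(Q)\Big\}.
\]
It remains to apply \eqref{eq:rad} conditionally on $I$, with $n=k$ and $\beta=2\lambda/k$.
\end{proof}

\begin{remark}[The factor $m$]\label{rem:m}
For $m\ge2$, inequality \eqref{eq:rad} gives $\EE\sup_{\sigma\in\cH}\sum_j\epsilon_jU(\eta_j;P,\sigma)\le2\sqrt{n\log m}$. The dependence on $m$ cannot be removed. Take $N=2^{n-1}$ dates between $0$ and $T$, each of them a possible horizon. At these dates, the $n$ claims pay independent amounts, uniform on $\{0,\frac12\}$ and revealed at the time of payment. They pay $0$ at time $0$ and $1$ at time $T$.

For $B\subset\{1,\dots,n\}$, let $\sigma_B$ be the first of the $N$ dates at which exactly the claims in $B$ pay $\frac12$, and let $\sigma_B=T$ if there is no such date. Before $\sigma_B$, the conditional probability of $\{\sigma_B=T\}$ is at least $\frac12$. So it is optimal to keep every claim until $\sigma_B$, and
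\[
U(\eta_j;P,\sigma_B)=1-p+\tfrac p2\one_{\{j\in B\}},\qquad\text{where } p=P(\sigma_B<T)>\tfrac13 .
\]
The choice $B=\{j:\epsilon_j=1\}$ shows that the expected supremum is at least $n/12$.
\end{remark}

\begin{remark}[Claims with two rights]\label{rem:two}
Inequality \eqref{eq:rad} fails for general rewards depending on two stopping times, even when $m=1$. Take distinct dates $t_B<T$ and independent fair coins $c_B\in\{0,1\}$, indexed by $B\subset\{1,\dots,n\}$. The coins are revealed at $T$. Let the $j$-th reward be $c_B\one_{\{j\in B\}}$ at the pair of dates $(t_B,T)$, and $0$ at all other pairs. The probability $P(\,\cdot\mid c_B=1)$ has entropy $\log2$. Under it, the $j$-th value is $1$ if $j\in B$ and $\frac12$ otherwise. The expected supremum of the signed sum over these probabilities is thus $n/4$, whereas \eqref{eq:rad} would make it $O(\sqrt n)$.
\end{remark}

\section{The non-linear $d$-stopping problem with additive reward}\label{sec:main}

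\subsection{Construction of stopping times}\label{sub:transfer}

Let $\cB=(\mu_i,\zeta_i)_{i\le n}$ be a portfolio with $\max_i\mu_i\le1/k$. Let $\sigma\in\Theta$ and $\lambda>0$, and let $X$ be a random variable on $\Omega$ with values in $[0,1]$. We construct a strategy for $\cB$, bounded by $\sigma$, whose pay-off is meant to cover $X$. Set
\[
\kappa=\frac\lambda{2k},\qquad\beta_l=\frac2{l+1},\qquad\pi_l=\frac{2l}{k(k+1)}\qquad(1\le l\le k).
\]
Starting from $\hat Y_0=0$, we do the following for $l=1,\dots,k$.
\begin{itemize}
\item[(a)] Let $Q_l$ be the probability whose density is proportional to $\exp(\lambda(X-\hat Y_{l-1}))$.
\item[(b)] For each $i$, let $\tau_{i,l}\le\sigma$ be a $\kappa$-optimal stopping time for $U(\zeta_i;Q_l,\sigma)$, chosen by a fixed rule. Put $Y_{i,l}=\zeta_i(\tau_{i,l})$.
\item[(c)] Draw a new independent index $J_l$ with law $(\mu_i)$, and set $\hat Y_l=(1-\beta_l)\hat Y_{l-1}+\beta_lY_{J_l,l}$.
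\end{itemize}
Finally, draw independent labels $\ell_1,\dots,\ell_n$ with law $(\pi_l)$, and stop the $i$-th claim at $\tau_{i,\ell_i}$. The pay-off is $Y=\sum_i\mu_iY_{i,\ell_i}$.

Only the stopping times $\tau_{J_l,l}$ and $\tau_{i,\ell_i}$ have to be computed. The construction therefore requires at most $k+n$ linear single stopping problems.

\begin{proposition}\label{prop:transfer}
Suppose that, for some real number $D$,
\begin{equation}\label{eq:dual}
\lambda\big(E_Q[X]-U(\cB;Q,\sigma)\big)\le H(Q)+D\qquad\text{for all }Q\in\cQ .
\end{equation}
Then
\[
\EE\,E\Big[e^{\frac\lambda2(X-Y)}\Big]\le\exp\Big(\frac D2+\frac{3\lambda^2}{2k}\Big).
\]
\end{proposition}

\begin{proof}
We use Hoeffding's lemma \cite{Hoe}: if $Z$ takes its values in an interval of length $r$, then $\log E e^{tZ}\le tEZ+t^2r^2/8$. We note also that
\[
\hat Y_k=\sum_l\pi_lY_{J_l,l},\qquad \sum_l\pi_l^2\le\frac4{3k},\qquad\sum_i\mu_i^2\le\frac1k .
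\]

\textbf{Step 1: Comparison of $X$ and $\hat Y_k$.} Put
\[
f_l=\log E\big[e^{\lambda(X-\hat Y_l)}\big],\qquad\bar Y_l=\sum_i\mu_iY_{i,l},\qquad\Delta_l=E_{Q_l}[\bar Y_l-Y_{J_l,l}].
\]
Hoeffding's lemma under $Q_l$, with $r=2$, gives
\[
f_l-f_{l-1}=\log E_{Q_l}\big[e^{\lambda\beta_l(\hat Y_{l-1}-Y_{J_l,l})}\big]\le\lambda\beta_lE_{Q_l}[\hat Y_{l-1}-Y_{J_l,l}]+\tfrac12\lambda^2\beta_l^2 .
\]
By the definition of $Q_l$, we have $H(Q_l)=\lambda E_{Q_l}[X-\hat Y_{l-1}]-f_{l-1}$. Using (b) and \eqref{eq:dual}, we get
\begin{align*}
\lambda E_{Q_l}[\hat Y_{l-1}-Y_{J_l,l}]&=\lambda E_{Q_l}[X-\bar Y_l]-H(Q_l)+\lambda\Delta_l-f_{l-1}\\
&\le D+\lambda\kappa+\lambda\Delta_l-f_{l-1}.
\end{align*}
Hence
\[
f_l\le(1-\beta_l)f_{l-1}+\beta_l(D+\lambda\kappa+\lambda\Delta_l)+\tfrac12\lambda^2\beta_l^2 .
\]
We multiply by $l(l+1)/2$ and sum over $l$. The terms containing $f_0,\dots,f_{k-1}$ cancel, and we obtain
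\[
f_k\le D+\lambda\kappa+\frac{2\lambda^2}{k+1}+\lambda\sum_l\pi_l\Delta_l .
\]
Given $J_1,\dots,J_{l-1}$, the variable $\Delta_l$ is centred and lies in an interval of length $1$. Applying Hoeffding's lemma conditionally, for $l=k,\dots,1$, we find
\begin{equation}\label{eq:s1}
\EE\,E\big[e^{\lambda(X-\hat Y_k)}\big]=\EE e^{f_k}\le\exp\Big(D+\frac{\lambda^2}k\Big(\frac12+2+\frac16\Big)\Big).
\end{equation}

\textbf{Step 2: Comparison of $\hat Y_k$ and $Y$.} Fix $\omega\in\Omega$ and write
\[
\hat Y_k-Y=\sum_l\pi_l\big(Y_{J_l,l}-\bar Y_l\big)+\sum_i\mu_i\Big(\sum_l\pi_lY_{i,l}-Y_{i,\ell_i}\Big).
\]
Reveal $J_1,\dots,J_k,\ell_1,\dots,\ell_n$ in this order. Under $\PP$, the terms above are martingale differences. They lie conditionally in intervals of lengths $\pi_l$ and $\mu_i$. Hoeffding's lemma, followed by integration in $\omega$, gives
\begin{equation}\label{eq:s2}
\EE\,E\big[e^{\lambda(\hat Y_k-Y)}\big]\le\exp\Big(\frac{\lambda^2}k\Big(\frac16+\frac18\Big)\Big).
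\end{equation}
The five constants in \eqref{eq:s1} and \eqref{eq:s2} add up to less than $3$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Reduction to a sample}\label{sub:sample}

\begin{theorem}[Reduction to a sample]\label{thm:sample}
Let $\cA$ be a portfolio of $d$ claims with $\max_i\mu_i\le1/k$, and let $\cA_I$ be a sample of size $k$. Let $q\in[1,\infty)$ and $\alpha\in(0,1)$, and set
\[
\eps_k=6\sqrt{\frac{2q+\log(2m/\alpha)}k}.
\]
There is an event of $\PP$-probability at least $1-\alpha$, not depending on $\rho$, on which the following statements hold.
\begin{itemize}
\item[i)] Let $(\cB,\cB')$ be either $(\cA,\cA_I)$ or $(\cA_I,\cA)$. For every $\sigma\in\cH$ and every strategy $\bt'$ for $\cB'$ with $\vee\bt'\le\sigma$, there is a strategy $\bt$ for $\cB$ such that $\vee\bt=\sigma$ and
\[
\big\|\big(\psi_{\cB'}(\bt')-\psi_\cB(\bt)\big)^+\big\|_q\le\eps_k .
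\]
\item[ii)] For every $\rho$ satisfying Assumptions \ref{as:hor} and \ref{as:cont}, with this chain of horizons and this $q$,
\[
|V(\cA)-V(\cA_I)|\le\delta+\varpi(\eps_k).
\]
\item[iii)] For such a $\rho$, let $\bt'$ be $\eps'$-optimal for $V(\cA_I)$. By solving at most $k+d$ linear single stopping problems, we obtain a strategy for $\cA$ which is $(\eps'+2\delta+2\varpi(2\eps_k))$-optimal with probability at least $\frac12$ over the draws of Subsection \ref{sub:transfer}.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\Lambda=2q+\log(2m/\alpha)$, $\lambda=\sqrt{k\Lambda/7}$ and $D=\log(2m/\alpha)+4\lambda^2/k$. By Corollary \ref{cor:lln} and Markov's inequality, the event $\{D^+\vee D^-\le D\}$ has probability at least $1-\alpha$. We fix a sample in this event.

\textbf{i)} Let $X=\psi_{\cB'}(\bt')$. For every $Q\in\cQ$ we have $E_Q[X]\le U(\cB';Q,\sigma)$, so \eqref{eq:dual} holds. The weights of $\cB$ are at most $1/k$. By Proposition \ref{prop:transfer}, the variable $Z=\frac\lambda2(X-Y)$ satisfies
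\[
\EE E[e^Z]\le e^a,\qquad\text{where } a=\tfrac12\log(2m/\alpha)+\frac{7\lambda^2}{2k}\ge0 .
\]
Thus $Z-a$ exceeds $t$ with probability at most $e^{-t}$. The norm of $Z^+$ in $L^q(\PP\otimes P)$ is therefore at most $a+\Gamma(q+1)^{1/q}\le a+q$. Consequently,
\[
\Big(\EE\,\|(X-Y)^+\|_q^q\Big)^{1/q}\le\frac\Lambda\lambda+\frac{7\lambda}k=2\sqrt{\frac{7\Lambda}k}.
\]
Replace the stopping time of the first claim by $\sigma$, and call the resulting strategy $\bt$. Its horizon is $\sigma$. Its pay-off differs from $Y$ by at most $1/k\le\sqrt{\Lambda/(2k)}$. Since $2\sqrt7+1/\sqrt2<6$, we get
\begin{equation}\label{eq:mom}
\EE\,\big\|(X-\psi_\cB(\bt))^+\big\|_q^q\le\eps_k^q .
\end{equation}
At least one outcome of the draws therefore gives the required strategy.

\textbf{ii)} Let $\bt'$ be any strategy for $\cB'$, with pay-off $X$. Apply i) with $\sigma=\lceil\vee\bt'\rceil$. By Assumptions \ref{as:hor} and \ref{as:cont},
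\begin{equation}\label{eq:chain}
\rho_{0,\vee\bt'}[X]\le\rho_{0,\sigma}[X]+\delta\le\rho_{0,\vee\bt}[\psi_\cB(\bt)]+\delta+\varpi(\eps_k).
\end{equation}
Hence $V(\cB')\le V(\cB)+\delta+\varpi(\eps_k)$, for both choices of $(\cB,\cB')$.

\textbf{iii)} Take $(\cB,\cB')=(\cA,\cA_I)$ and $\sigma=\lceil\vee\bt'\rceil$. By \eqref{eq:mom} and Markov's inequality, \eqref{eq:chain} holds with $2\eps_k$ in place of $\eps_k$ with probability at least $\frac12$. We combine this with ii).
\end{proof}

\begin{remark}
The rate $k^{-1/2}$ cannot be improved. This is already seen from the central limit theorem, when $\rho$ is the expectation, half of the weight is carried by claims equal to $0$, and the other half by claims equal to $1$.
\end{remark}

\begin{remark}[Large weights and unbounded claims]
Fewer than $k$ weights can exceed $1/k$. The corresponding claims can be kept as they are, with their stopping times unchanged. Theorem \ref{thm:sample} is then applied to the remaining claims, if there are any, completed by null claims of small weight up to total weight $1$. This gives statement i) with a reduced collection of fewer than $2k$ claims. Statement ii) follows if the assumptions on $\rho$ hold for variables with values in $[0,2]$.

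If the claims are only known to satisfy $|\eta_i(\tau)|\le\Xi\in L^q$, we can truncate them at $\pm M$ and rescale. Statement i) then holds with $2M\eps_k+2\|(\Xi-M)^+\|_q$ in place of $\eps_k$.
\end{remark}

\subsection{The number of single stopping problems}\label{sub:count}

To \emph{solve a single stopping problem} means to obtain, for a bounded admissible family $\phi$, the value family $S\mapsto\esssup_{\tau\in\Theta_S}\rho_{S,\tau}[\phi(\tau)]$. The next proposition is the reduction theorem of \cite[Theorem 3]{GQY}, specialised to additive rewards. Its proof is in the Appendix.

\begin{proposition}[Exact reduction]\label{prop:exact}
Let $\rho$ satisfy (i)--(v), and let $\cB$ be a portfolio of $n$ claims with equal weights. If the claims take their values in $\{0,\frac1r,\dots,1\}$, then $V(\cB)$ is obtained by solving at most $2^n(nr+1)$ single stopping problems. If $\rho$ is translation invariant, then $2^n-1$ problems suffice, for arbitrary claims.
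\end{proposition}

Let $\mathcal R$ be the class of translation invariant operators which satisfy (i)--(v), Assumption \ref{as:hor} with $m=1$ and $\delta=0$, and Assumption \ref{as:cont} with $q=1$ and $\varpi(x)=\frac32x$.

\begin{theorem}[Cost of the reduction]\label{thm:count}
Consider portfolios $\cA$ of $d$ claims with equal weights.
\begin{itemize}
\item[i)] Let $\rho$ satisfy (i)--(v) and Assumptions \ref{as:hor} and \ref{as:cont}, with $\varpi(x)=Lx$ and $L>0$. Let $\eps,\alpha\in(0,1)$, and set
\[
k=\Big\lceil\frac{144L^2}{\eps^2}\Big(2q+\log\frac{2m}\alpha\Big)\Big\rceil,\qquad n=\min(d,k),\qquad r=\Big\lceil\frac{2L}\eps\Big\rceil .
\]
By solving at most $2^n(nr+1)$ single stopping problems, we obtain a number which lies within $\delta+\eps$ of $V(\cA)$ with probability at least $1-\alpha$. If $\rho$ is translation invariant, then $2^n$ problems suffice.
\item[ii)] Let $0<\eps\le1/225$ and $n=\min(d,\lfloor(225\eps)^{-2}\rfloor)$. There are a model with two dates and a portfolio $\cA$ with the following property. Consider a procedure, possibly adaptive and randomised, which knows $\cA$ and learns about $\rho$ only by solving at most $N$ single stopping problems. If, for every $\rho\in\mathcal R$, it returns $V(\cA)$ within $\eps$ with probability at least $\frac23$, then
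\[
N\ge\tfrac13\big(e^{n/8}-1\big).
\]
\end{itemize}
\end{theorem}

For the class $\mathcal R$, the logarithm of the optimal number of single stopping problems is thus of exact order $\min(d,\eps^{-2})$, when this quantity is large.

\begin{proof}
\textbf{i)} If $k\le d$, we replace $\cA$ by a sample of size $k$. By Theorem \ref{thm:sample}, with probability at least $1-\alpha$ the error is at most $\delta+L\eps_k\le\delta+\eps/2$. If $k>d$, we keep $\cA$. Next we round the claims down to multiples of $1/r$. By Assumption \ref{as:cont}, this changes the value by at most $L/r\le\eps/2$. We then apply Proposition \ref{prop:exact}.

\textbf{ii) Step 1: The portfolio.} Let $\Theta=\{0,T\}$, let $\cf_t$ be trivial for $t<T$, and let $\cf_T$ be generated by independent fair signs $e_1,\dots,e_n$. Form $n$ groups of $\lfloor d/n\rfloor$ claims. Each group has total weight $s=\lfloor d/n\rfloor/d\ge1/(2n)$. A claim of group $j$ pays $\frac12$ at time $0$ and $\frac12(1+e_j)$ at time $T$. The remaining claims are equal to $\frac12$.

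For $z\in\{0,1\}^n$, put $X_z=\frac s2\sum_jz_je_j$. The strategy which keeps until $T$ exactly the groups with $z_j=1$ has pay-off $\frac12+X_z$. Every strategy has expected pay-off $\frac12$.

By Hoeffding's inequality, an open Hamming ball of radius $n/4$ contains a proportion at most $e^{-n/8}$ of $\{0,1\}^n$. A greedy choice therefore gives a set $\mathcal C\ni0$ with $|\mathcal C|\ge e^{n/8}$, whose points are at mutual distance at least $n/4$. A linear combination $W$ of the $e_j$ satisfies $EW^4\le3(EW^2)^2$, and hence $E|W|\ge(EW^2/3)^{1/2}$ by H\"older's inequality. For distinct $z,z'\in\mathcal C$, it follows that
\begin{equation}\label{eq:sep}
\|X_z-X_{z'}\|_1\ge\frac s2\sqrt{\frac n{12}}\ge2R,\qquad\text{where } R=\frac1{28\sqrt n}.
\end{equation}

\textbf{Step 2: The operators.} Let $\rho^0_{0,T}=E$. For $z\in\mathcal C\setminus\{0\}$, let
\[
\rho^z_{0,T}[\xi]=E\xi+\tfrac14\big(R-\|\xi-E\xi-X_z\|_1\big)^+ .
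\]
In each case the operators $\rho_{0,0}$ and $\rho_{T,T}$ are the identity. These operators are translation invariant, and they preserve constants by \eqref{eq:sep} with $z'=0$. Moreover,
\[
\rho^z_{0,T}[\xi]-\rho^z_{0,T}[\xi']\le E[\xi-\xi']+\tfrac12\|\xi-\xi'\|_1\le\tfrac32\|(\xi-\xi')^+\|_1 .
\]
Hence they all belong to $\mathcal R$. The value of $\cA$ is $\frac12$ under $\rho^0$, and it is $\frac12+\frac R4$ under each of the others. By the choice of $n$, we have $R/4>2\eps$.

\textbf{Step 3: Counting.} A single stopping problem returns only $\phi(T)$ and $\phi(0)\vee\rho_{0,T}[\phi(T)]$. By \eqref{eq:sep}, there is at most one $z$ for which its answer under $\rho^z$ differs from its answer under $\rho^0$. Run the procedure under $\rho^0$. For some $z\in\mathcal C\setminus\{0\}$, the probability that it ever submits a problem which distinguishes $\rho^z$ from $\rho^0$ is at most $N/(|\mathcal C|-1)$. Outside this event, the runs under $\rho^0$ and $\rho^z$ coincide. The output lies within $\eps$ of $\frac12$ with probability at least $\frac23$ under $\rho^0$, and with probability at most $\frac13$ under $\rho^z$. Hence $N/(|\mathcal C|-1)\ge\frac13$.
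\end{proof}

\section{Examples of non-linear operators}\label{sec:ex}

\subsection{Non-linear $g$-evaluations induced by BSDEs}

Let the filtration be generated by a Brownian motion $W$, of any finite dimension. Let $g(t,y,z)$ be a progressively measurable driver, uniformly Lipschitz in $(y,z)$, with $g(\cdot,0,0)$ bounded. No convexity is assumed. Set $\rho_{S,\tau}[\xi]=y_S$, where
\[
y_t=\xi+\int_t^T\one_{\{u\le\tau\}}g(u,y_u,z_u)\,du-\int_t^Tz_u\,dW_u .
\]
We use two standard facts from \cite[Section 2]{EPQ}. Let $(y,z)$ and $(y',z')$ solve the BSDEs with data $(\xi,f)$ and $(\xi',f')$, where $f$ and $f'$ have the same Lipschitz constant as $g$. First, for a constant $L$ which depends only on this Lipschitz constant and on $T$,
\begin{equation}\label{eq:apriori}
\sup_{S}\|y_S-y'_S\|_2^2\le L^2E\Big[|\xi-\xi'|^2+\int_0^T|f-f'|^2(u,y_u,z_u)\,du\Big].
\end{equation}
Second, $y\le y'$ if $\xi\le\xi'$ and $f(u,y_u,z_u)\le f'(u,y_u,z_u)$. These facts and the uniqueness of solutions give (i)--(v). They also give Assumption \ref{as:cont} with $q=2$ and $\varpi(x)=Lx$, since
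\[
\rho_{0,\sigma}[\xi]-\rho_{0,\sigma}[\xi']\le\rho_{0,\sigma}[\xi\vee\xi']-\rho_{0,\sigma}[\xi']\le L\|(\xi-\xi')^+\|_2 .
\]
To treat the horizon we need the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:grid}
Let $\Theta$ be a Bermudan set or the set of all stopping times. For every integer $k\ge1$, there is a chain of horizons with $m\le k^2+1$ such that $E[\lceil\sigma\rceil-\sigma]\le2T/k$ for all $\sigma\in\Theta$.
\end{lemma}

\begin{corollary}\label{cor:g}
Let $\rho$ be the $g$-evaluation above, let $\max_i\mu_i\le1/k$, and let $\alpha\in(0,1)$.
\begin{itemize}
\item[i)] If $g(t,y,0)\ge0$ for $y\in[0,1]$, then with probability at least $1-\alpha$,
\[
|V(\cA)-V(\cA_I)|\le6L\sqrt{\frac{4+\log(2/\alpha)}k}.
\]
\item[ii)] Without this condition, let $\Theta$ be a Bermudan set or the set of all stopping times. Then with probability at least $1-\alpha$,
\[
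|V(\cA)-V(\cA_I)|\le C\sqrt{\frac{\log(2k/\alpha)}k},
\]
where $C$ depends only on $T$, the Lipschitz constant of $g$ and the bound on $g(\cdot,0,0)$.
\end{itemize}
\end{corollary}

\begin{proof}
The solution which defines $\rho_{0,\sigma}[\xi]$ equals $(\xi,0)$ after $\sigma$. Along this solution, the drivers associated with two horizons $\sigma\le\sigma'$ differ by $g(u,\xi,0)\one_{\{\sigma<u\le\sigma'\}}$.

In case i), the comparison theorem gives Assumption \ref{as:hor} with $m=1$ and $\delta=0$. In case ii), let $M$ bound $|g(u,y,0)|$ for $y\in[0,1]$. By \eqref{eq:apriori} and Lemma \ref{lem:grid}, Assumption \ref{as:hor} holds with $m\le k^2+1$ and $\delta=LM\sqrt{2T/k}$. In both cases we apply Theorem \ref{thm:sample}.
\end{proof}

Remark \ref{rem:m} concerns uniformity over all horizons, and not the optimal value. We do not know whether the factor $\sqrt{\log k}$ is needed in ii).

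\subsection{Dynamic concave utilities}

Let $\rho$ be a dynamic concave utility \cite{DPR} which is continuous from below. Thus $\rho$ satisfies (i)--(v), is concave and translation invariant, and $\rho_{S,\tau}[0]=0$. For $\cf_\sigma$-measurable $\xi$ we have $\rho_{\sigma,T}[\xi]=\xi$, and so $\rho_{0,\sigma}[\xi]=\rho_{0,T}[\xi]$. Assumption \ref{as:hor} holds with $m=1$ and $\delta=0$.

Assumption \ref{as:cont} holds automatically, with $q=1$. To see this, write $u=\rho_{0,T}$. Let $\xi_n,\xi'_n$ take values in $[0,1]$, and suppose that $\chi_n=(\xi_n-\xi'_n)^+\to0$ in $L^1$. Passing to a subsequence, we may assume a.s.\ convergence. For $t\in(0,1)$, concavity and monotonicity give
\[
u[\xi'_n]\ge(1-t)u[\xi_n]+t\,u[\xi_n-\chi_n/t]\ge u[\xi_n]-t+t\,u\big[-\sup_{p\ge n}\chi_p/t\big].
\]
The last term tends to $0$ by (v). As $t$ is arbitrary, $\limsup_n(u[\xi_n]-u[\xi'_n])\le0$. This proves that a modulus $\varpi$ exists. The error $\varpi(\eps_k)$ in Theorem \ref{thm:sample} therefore tends to $0$ as $k\to\infty$, uniformly over all portfolios with weights at most $1/k$.

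\subsection{Distorted expectations}

Theorem \ref{thm:sample} does not use consistency. Let $G:[0,1]\to[0,1]$ be non-decreasing and $L$-Lipschitz, and let $\rho_{0,\sigma}[\xi]=\int_0^1G(P(\xi>x))\,dx$. Then
\[
\rho_{0,\sigma}[\xi]-\rho_{0,\sigma}[\xi']\le L\int_0^1P(\xi>x\ge\xi')\,dx=L\|(\xi-\xi')^+\|_1 .
\]
So the theorem applies, with $m=1$ and $\delta=0$, to the pre-commitment value \eqref{eq:V}. This covers the average value at risk, as well as distortions which are neither convex nor concave.

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
The argument is that of \cite{KQR,GQY}. Let $\eta_1,\dots,\eta_n$ be the claims. For $A\subset\{1,\dots,n\}$, a multiple $x$ of $1/(nr)$ in $[0,1-|A|/n]$, and $\bt\in\Theta_S^A$, set
\[
J_S(x,\bt)=\rho_{S,\vee\bt}\Big[x+\frac1n\sum_{j\in A}\eta_j(\tau_j)\Big],\qquad v_A(x;S)=\esssup_{\bt\in\Theta_S^A}J_S(x,\bt).
\]
For $A=\emptyset$, both quantities are $x$. By (i), they are uniformly bounded.

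Concatenating two strategies on an event of $\cf_S$ and using (ii), we see that the variables $J_S(x,\bt)$ are directed upwards. So $v_A(x;S)$ is the limit of a non-decreasing sequence of them. Replacing $\tau_j$ by $T$ outside $\{S=S'\}$ and using (ii) again, we see that $v_A(x;\cdot)$ is admissible. We show that, for $A\ne\emptyset$,
\begin{equation}\label{eq:rec}
v_A(x;S)=\esssup_{\theta\in\Theta_S}\rho_{S,\theta}[\phi(\theta)],\qquad
\phi(\theta)=\max_{j\in A}\sum_y\one_{\{\eta_j(\theta)=y\}}\,v_{A\setminus\{j\}}\Big(x+\frac yn;\theta\Big).
\end{equation}
Let $\bt\in\Theta_\theta^A$, and let $\bt^{-j}$ be $\bt$ without its $j$-th component. By (ii), and by (iv) if $A=\{j\}$,
\begin{equation}\label{eq:loc}
J_\theta(x,\bt)=J_\theta\Big(x+\frac yn,\bt^{-j}\Big)\qquad\text{on }\{\tau_j=\theta,\ \eta_j(\theta)=y\}.
\end{equation}
Given $\bt\in\Theta_S^A$, take $\theta=\min_j\tau_j$. The events in \eqref{eq:loc} cover $\Omega$, so $J_\theta(x,\bt)\le\phi(\theta)$. By (iii) and (iv), $J_S(x,\bt)\le\rho_{S,\theta}[\phi(\theta)]$.

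Conversely, let $\theta\in\Theta_S$. Taking $\tau_j=\theta$ in \eqref{eq:loc} gives $\phi(\theta)\le v_A(x;\theta)$. Choose $\bt^p$ with $J_\theta(x,\bt^p)\uparrow v_A(x;\theta)$. By (iii), (v) and (iv),
\[
\rho_{S,\theta}[\phi(\theta)]\le\lim_p\rho_{S,\theta}[J_\theta(x,\bt^p)]=\lim_pJ_S(x,\bt^p)\le v_A(x;S).
\]
This proves \eqref{eq:rec}. Proceeding by induction on $|A|$, we solve one single stopping problem for each pair $(A,x)$, and we reach $V(\cB)=v_{\{1,\dots,n\}}(0;0)$.

If $\rho$ is translation invariant, only $x=0$ is needed. For arbitrary claims, \eqref{eq:loc} becomes $J_\theta(0,\bt)=\eta_j(\theta)/n+J_\theta(0,\bt^{-j})$ on $\{\tau_j=\theta\}$. The same proof then applies with $\phi(\theta)=\max_{j\in A}\big(\eta_j(\theta)/n+v_{A\setminus\{j\}}(0;\theta)\big)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
In continuous time, take $h_i=iT/k$ for $i=1,\dots,k$. In the Bermudan case, put
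\[
A_l=\sum_{i<l}E[\theta_{i+1}-\theta_i\mid\cf_{\theta_i}],\qquad l\le\infty .
\]
The variable $A_{l+1}$ is $\cf_{\theta_l}$-measurable, and $E\theta_\nu=EA_\nu$ for every stopping time $\nu\le\infty$ of $(\cf_{\theta_l})$. We have
\[
A_\infty^2\le2\sum_l(A_{l+1}-A_l)(A_\infty-A_l),\qquad E[A_\infty-A_l\mid\cf_{\theta_l}]\le T,
\]
and therefore $EA_\infty^2\le2T^2$.

Let $\nu_i=\inf\{l:A_{l+1}>iT/k\}$ for $1\le i\le k^2$, and let $\nu_{k^2+1}=\infty$. These are non-decreasing stopping times of $(\cf_{\theta_l})$. We set $h_i=\theta_{\nu_i}$.

Any $\sigma\in\Theta$ equals $\theta_\nu$, where $\nu=\inf\{l:\theta_l\ge\sigma\}$. Let $i$ be the first index with $\nu_i\ge\nu$, and let $\nu'=\nu_i$. Then $\nu'$ is a stopping time and $\lceil\sigma\rceil\le\theta_{\nu'}$. By the choice of $i$, we have $A_\nu\ge(i-1)T/k$. If $i\le k^2$, we also have $A_{\nu'}\le iT/k$. In all cases,
\[
A_{\nu'}-A_\nu\le\frac Tk+(A_\infty-kT)^+\le\frac Tk+\frac{A_\infty^2}{4kT}.
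\]
Taking expectations gives $E[\lceil\sigma\rceil-\sigma]\le2T/k$.
\end{proof}

\end{document}
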